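# Universal Optimality for Metric Differential Privacy: A Classification by Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which metric privacy types contain a mechanism that is optimal, for a given loss function, under every prior. Fernandes, McIver, Palamidessi and Ding proved that the Discrete metric on three or more secrets has no such mechanism for any strictly monotone loss. We replace this impossibility theorem by a classification over all finite metric spaces.

Call a loss function with finitely many actions *separating* if no action is best for two different secrets. We show that a privacy type has a universally optimal mechanism for some separating loss if and only if its metric is that of a weighted tree on the secrets, with $\sum_{z\sim x}1/(1+e^{d(x,z)})\le 1$ at every vertex $x$. The mechanism is then unique up to equivalence, and it minimises Bayes' risk for every prior. This settles the branching trees not covered by the impossibility results of Brenner and Nissim.

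We also determine exactly which separating monotone losses have a universally optimal mechanism, and exactly which separating losses have one at every privacy level. In particular, a loss that is strictly monotone in the privacy metric has one if and only if the secrets lie on a line.

## I. Introduction

A privacy mechanism is usually chosen before its designer knows who will use the output. Consumers hold different prior knowledge, and serving each with a separate release weakens the privacy guarantee. It is therefore valuable to know when one mechanism is best for all of them.

We consider this question for metric differential privacy [4], which includes both the local model and the oblivious central model. We use the terminology of Fernandes et al. [1]. Throughout, $(X,d)$ is a finite metric space of at least two secrets, and the privacy parameter $\varepsilon$ is absorbed into $d$.

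**Definition 1 (Metric privacy type).** The type $\mathcal T_{X,d}$ consists of the stochastic matrices $M$, with rows indexed by $X$ and countably many columns, such that $M_{x,y}\le e^{d(x,z)}M_{z,y}$ for all secrets $x,z$ and outputs $y$.

A Bayesian consumer has a prior $\pi$ and a loss function $\ell:W\times X\to\mathbb R$, where $W$ is a finite set of actions. The consumer takes the best action for each output, and so expects to lose

$$U_\ell(\pi,M)=\sum_y\min_{w\in W}\sum_x\pi_xM_{x,y}\,\ell(w,x).$$

**Definition 2 (Universal $\ell$-optimality).** A mechanism $M\in\mathcal T_{X,d}$ is *universally $\ell$-optimal* if $U_\ell(\pi,M)\le U_\ell(\pi,N)$ for every prior $\pi$ and every $N\in\mathcal T_{X,d}$.

For counting queries and monotone losses, the Geometric mechanism has this property [2]. For the Discrete metric with $|X|>2$, no mechanism has it for any strictly monotone loss [1, Thm. 12]. Our goal is to locate the boundary between these two results among all finite metrics.

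### A. Contributions

1. We extend the impossibility theorem of [1] from the Discrete metric to every metric that is not an *admissible tree*, and from strictly monotone losses to all separating losses. On an admissible tree only one mechanism can be universally optimal (Theorem 2).
2. We show that the range of metrics cannot be extended further. On every admissible tree that mechanism is universally optimal for the 0/1 loss $\ell_{\rm bin}$ (Theorem 3 and Corollary 5).
3. We give a necessary and sufficient condition for existence, for every finite metric and every separating monotone loss (Theorem 4).
4. We characterise the separating losses, monotone or not, that have a universally optimal mechanism for every $\varepsilon$ (Theorem 6).

### B. Related Work

The closest work besides [1] is that of Brenner and Nissim [3], who treat the metrics of unweighted privacy constraint graphs. They rule out universal optimality when the graph has a cycle, and when it is a tree with a vertex of degree at least three and $\varepsilon$ is sufficiently small. The impossibility for $\ell_{\rm bin}$ in those cases is theirs. We add arbitrary metrics, all separating losses, and existence for the remaining trees.

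The mechanism that appears in our classification is the *tight-constraints mechanism* of ElSalamouny, Chatzikokolakis and Palamidessi [5]. They prove it optimal on a polytope of priors, whereas we show that on trees it is optimal for all priors. Its coefficients form the *weighting* of $(X,d)$ in Leinster's theory of magnitude [9], and we claim no novelty for their formula.

For counting queries, Schmutte and Yoder [6] extend the theorem of Ghosh et al. [2] to supermodular, single-crossing and interval-dominance payoffs. These are sufficient conditions. Ours is of the same kind, but it applies to trees and is also necessary in the sense of Theorem 6. We use it through increasing differences, a standard tool of comparative statics [10].

Universal optimality on a continuous interval is studied in [7]. Zhang [8] quantifies the cost of serving all consumers with one locally private mechanism. Our proofs do not depend on any of these results.

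### C. Organisation of the Paper

Section II fixes notation and Section III introduces tree privacy types. Section IV states the main results, and Section V applies them to examples. Short proofs appear in the text, and the others are given in full in the appendix.

## II. Quantitative information flow and the columns of a mechanism

Products of vectors in $\mathbb R^X$ are taken pointwise. We write $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ and $\mathbf 1_x$ for indicator vectors. Put

$$\alpha_{xz}=e^{-d(x,z)},\qquad g_y(x)=\alpha_{xy},\qquad \mathcal C=\{v\ge0: v_z\ge\alpha_{xz}v_x\text{ for all }x,z\}.$$

The cone $\mathcal C$ contains $e^\varphi$ for every 1-Lipschitz function $\varphi$, and hence every $g_y$. It has $\mathbf 1$ in its interior. A mechanism is a family of columns $M^y\in\mathcal C$ summing to $\mathbf 1$. We omit zero columns, so all entries are positive.

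Write $\ell_w=\ell(w,\cdot)$. For $\mu\ge0$, the generalised entropy $U(\mu)=\min_w\langle\mu,\ell_w\rangle$ is continuous, concave and positively homogeneous, and

$$U_\ell(\pi,M)=\sum_yU(\pi M^y).$$

An action attaining $U(\mu)$ is *optimal at* $\mu$. By homogeneity, priors need not be normalised. Two mechanisms are *equivalent* if they coincide after merging proportional columns and relabelling outputs. Equivalent mechanisms give every consumer the same loss.

We identify actions with equal loss vectors, and discard any action that is not the unique optimum at some $\mu>0$. This leaves $U$ unchanged, because the optimum is unique for almost every $\mu$.

## III. Tree privacy types

We call $d$ a *tree metric* if it is the path metric of a tree with positive edge lengths whose vertex set is exactly $X$. The tree is determined by $d$, since its edges $x\sim z$ are the pairs with no third point between them. If the tree is a path, we call $d$ a *line metric*.

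We write $[x,z]$ for the path from $x$ to $z$. A *branch* is either of the two components left by deleting an edge. Three vertices form a *fork* if no path contains all three.

**Definition 3 (Admissible tree, tree Geometric mechanism).** For a tree metric let

$$\omega_y=1-\sum_{z\sim y}\frac1{1+e^{d(y,z)}}.$$

The tree is *admissible* if $\omega_y\ge0$ for all $y$. Its *tree Geometric mechanism* $G$ is then given by $G_{x,y}=\omega_y\,e^{-d(x,y)}$ for $x,y\in X$.

Every line is admissible, because each term of the sum is less than $1/2$. On an equally spaced line, $G$ is the truncated Geometric mechanism. The next lemma shows that the rows of $G$ always sum to one.

**Lemma 1.** *Let $d$ be a tree metric with root $r$, and write each edge as $(p,c)$ with $p$ the parent of $c$. Every $v\in\mathbb R^X$ satisfies*

$$v=v_rg_r+\sum_{(p,c)}\frac{(v_c-\alpha_{pc}v_p)(g_c-\alpha_{pc}g_p)}{1-\alpha_{pc}^2}.\tag{1}$$

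*Hence the $g_y$ form a basis of $\mathbb R^X$, and $\sum_y\omega_yg_y=\mathbf 1$.*

*Proof.* If $S$ is the branch below $(p,c)$, then $g_c-\alpha_{pc}g_p=(1-\alpha_{pc}^2)\,g_c\mathbf 1_S$. At a point $x$ only the edges of $[r,x]$ contribute to (1), and the right side telescopes to $v_x$. So the $|X|$ vectors $g_y$ span $\mathbb R^X$. For $v=\mathbf 1$, the right side is $g_r+\sum_{(p,c)}(g_c-\alpha_{pc}g_p)/(1+\alpha_{pc})$, in which $g_y$ has coefficient $\omega_y$. ∎

## IV. Optimality for Bayesian consumers

### A. Classes of loss functions

**Definition 4 (Separating and monotone losses).** A loss function is *separating* if no action minimises both $\ell(\cdot,x)$ and $\ell(\cdot,z)$ for distinct secrets $x,z$. It is *monotone in $d$* if $W=X$ and $\ell(w,x)=m(d(w,x))$ with $m$ non-decreasing. It is *strictly* monotone if $m$ is strictly increasing.

Here every secret is available as a guess, as it is in the proof of [1, Thm. 12]. A monotone loss is separating exactly when every wrong guess costs more than the right one. The separating losses thus include $\ell_{\rm bin}$, which charges 1 for a wrong guess and 0 otherwise. They also include every loss that is strictly monotone in *any* metric on $X$.

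An impossibility theorem needs some such hypothesis, because every privacy type has an optimal mechanism for a suitable loss involving only two secrets [1, Thm. 10].

Our positive results use a third class.

**Definition 5 (Aligned loss).** A loss function is *aligned* with a tree on $X$ if the following holds. Whenever exactly two actions $a,b$ are optimal at some $\mu>0$, there are no disjoint branches $S,S'$ with

$$\langle\mu\mathbf 1_S,\ell_a-\ell_b\rangle>0\quad\text{and}\quad\langle\mu\mathbf 1_{S'},\ell_a-\ell_b\rangle>0.$$

In words, when a consumer is indifferent between two actions, two disjoint branches never both favour the same one. On a line $x_1<\dots<x_n$, this says that the partial sums $\sum_{i\le k}\mu_{x_i}(\ell(a,x_i)-\ell(b,x_i))$ do not take both signs. Alignment does not depend on the edge lengths.

### B. Impossibility results

**Theorem 2 (Only admissible trees).** *Let $\ell$ be separating, and let $M\in\mathcal T_{X,d}$ be universally $\ell$-optimal. Then $d$ is an admissible tree metric and $M$ is equivalent to $G$.*

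As in [1] and [3], we test $M$ on priors supported on two secrets. For the Discrete metric, one can compare $M$ with randomised response on those two secrets, because that mechanism extends to all of $X$. In general it does not extend. On $\{0,1,2\}$ with $\varepsilon=\ln2$, the rows $(4/5,1/5)$ and $(1/5,4/5)$ for secrets $0$ and $2$ would leave the middle row with total mass at most $4/5$.

We show instead that, for every ordered pair of secrets, $M$ must maximise the probability that the corresponding privacy constraint is tight. These probabilities all exceed $1/2$, so two such events in the same row must intersect. This forces a closest pair of secrets to be a bridge of the metric, and induction on its two sides produces the tree. The proof is in Appendix A.

### C. Existence results

**Theorem 3 (Optimality on trees).** *Let $d$ be a tree metric and let $\ell$ be aligned with its tree. For every prior $\pi$ and every $M\in\mathcal T_{X,d}$,*

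$$U_\ell(\pi,M)\ \ge\ \sum_{y\in X}\omega_y\,U(\pi g_y).$$

*If the tree is admissible, the right side equals $U_\ell(\pi,G)$, so $G$ is universally $\ell$-optimal.*

The proof, in Appendix B, builds each column of $M$ one edge at a time using (1), and bounds the change in entropy at each step.

### D. Which losses have a universally optimal mechanism?

Consider a tree that is not a path. At each vertex of degree at least three, take the second smallest length of an incident edge, counted with multiplicity. Let $\rho$ be the least of these numbers.

**Theorem 4 (Classification for monotone losses).** *Let $\ell(w,x)=m(d(w,x))$ be monotone and separating. Then $\mathcal T_{X,d}$ contains a universally $\ell$-optimal mechanism if and only if either*

1. *$d$ is a line metric, or*
2. *$d$ is an admissible tree metric, is not a line metric, and $m(\rho)=m(\operatorname{diam}X)$.*

So branching is compatible with universal optimality only when all errors of size at least $\rho$ cost the same. The proof is in Appendix C.

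**Corollary 5.** *For a finite metric space the following are equivalent:*

1. *some separating loss has a universally optimal mechanism;*
2. *$\ell_{\rm bin}$ has a universally optimal mechanism;*
3. *$d$ is an admissible tree metric.*

*In that case, the largest probability of guessing the secret under prior $\pi$ is $\sum_y\omega_y\max_x\pi_xe^{-d(x,y)}$. A loss that is strictly monotone in $d$ has a universally optimal mechanism if and only if $d$ is a line metric.*

*Proof.* Clearly (2) implies (1), and Theorem 2 shows that (1) implies (3). For $\ell_{\rm bin}$ the function $m$ is constant on positive distances, so (3) implies (2) by Theorem 4. The formula is the guessing probability under $G$. The last claim follows from Theorem 4, since $\rho<\operatorname{diam}X$. ∎

A designer often wants a result that holds whatever the value of $\varepsilon$. Under that requirement we can classify all separating losses.

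**Theorem 6 (Classification at all privacy levels).** *For a separating loss $\ell$ the following are equivalent:*

1. *$\mathcal T_{X,\varepsilon d}$ contains a universally $\ell$-optimal mechanism for every $\varepsilon>0$;*
2. *it contains one for arbitrarily small values of $\varepsilon$;*
3. *$d$ is a line metric and $\ell$ is aligned with the line.*

This is a converse to the theorem of Ghosh et al., in both the metric and the loss. It too is proved in Appendix C.

## V. Examples of privacy types and their classification

### A. Discrete, Hamming and Euclidean types

The Discrete metric on three or more points is not a tree metric. Neither is a Hamming cube of dimension at least two. A finite subset of Euclidean space has a tree metric only if it is collinear, since three directions cannot be pairwise opposite.

By Theorem 2, no separating loss has a universally optimal mechanism in any of these non-tree types, at any $\varepsilon$. The first case recovers [1, Thm. 12]. The last covers location privacy on every non-collinear finite set of locations.

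### B. Types defined by a query

Consider oblivious $\varepsilon$-differential privacy for a query with a finite connected constraint graph $H$. The metric $d$ is $\varepsilon$ times the graph distance.

**Corollary 7.** *Let $H$ have maximum degree $\Delta$. A separating monotone loss $\ell$ has a universally optimal mechanism if and only if either $H$ is a path, or all of the following hold: $H$ is a tree, $e^\varepsilon\ge\Delta-1$, and $\ell$ is a positive multiple of $\ell_{\rm bin}$ plus a constant.*

*Proof.* The metric is a tree metric exactly when $H$ is a tree. Admissibility reads $\Delta\le1+e^\varepsilon$, and a branching tree has $\rho=\varepsilon$. Apply Theorem 4. ∎

For example, let $N\ge2$ voters each choose one of $k\ge3$ candidates. The query returns the candidate with at least $\lceil N/2\rceil+1$ votes, or $\bot$ if there is none. Changing one vote cannot replace one winner by another, so $H$ is a star with centre $\bot$. A universally $\ell_{\rm bin}$-optimal mechanism therefore exists exactly when $\varepsilon\ge\ln(k-1)$. For $k=3$ and $\varepsilon=\ln2$ it is

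| $G$ | $y_1$ | $y_2$ | $y_3$ |
|---|---|---|---|
| $1$ | 2/3 | 1/6 | 1/6 |
| $2$ | 1/6 | 2/3 | 1/6 |
| $3$ | 1/6 | 1/6 | 2/3 |
| $\bot$ | 1/3 | 1/3 | 1/3 |

### C. A weighted star

Unequal edge lengths allow further losses. The star with edge lengths $1,2,2$ is admissible, with $\rho=2$ and diameter $4$. For $r>0$, the loss $\min(d(w,x),r)$ has a universally optimal mechanism exactly when $r\le2$.

## VI. Conclusion

For consumers who distinguish every pair of secrets, universal optimality is possible precisely on admissible trees, and only through the tree Geometric mechanism. We have identified the monotone losses that attain it at a given privacy level, and all the separating losses that attain it at every level.

Our results assume finitely many secrets and actions, and they do not classify non-separating losses. For a non-monotone loss on one fixed admissible tree, we have shown only that alignment is sufficient.

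## Appendix

### A. Results supporting §IV-B

For a mechanism $M$, define the outputs at which the constraint from $x$ to $z$ is tight, and their probability:

$$E(x,z)=\{y:M_{z,y}=\alpha_{xz}M_{x,y}\},\qquad \tau_{xz}(M)=\sum_{y\in E(x,z)}M_{x,y}.$$

From $M_{z,y}\ge\alpha_{uz}M_{u,y}\ge\alpha_{xu}\alpha_{uz}M_{x,y}$ we obtain

$$d(x,z)=d(x,u)+d(u,z)\ \Longrightarrow\ E(x,z)=E(x,u)\cap E(u,z).\tag{2}$$

Call $M$ *tightest* if it maximises $\tau_{xz}$ over $\mathcal T_{X,d}$ for all $x\ne z$ simultaneously.

**Lemma A1.** *If $\ell$ is separating and $M$ is universally $\ell$-optimal, then $M$ is tightest.*

*Proof.* Fix $x\ne z$ and put $\alpha=\alpha_{xz}$. The function $\phi(t)=U(t\mathbf 1_x+\mathbf 1_z)$ on $[0,\infty)$ is a minimum of finitely many affine functions. It is not affine, for otherwise one action would be optimal for all $t$, and hence for both $x$ and $z$.

Let $t_0>0$ be its first breakpoint. There are constants $A,B$, $\kappa>0$ and $t_1>t_0$ such that

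$$\phi(t)=A+Bt-\kappa(t-t_0)_+\qquad(0\le t\le t_1).$$

Take the prior $\pi=s\mathbf 1_x+\mathbf 1_z$ with $\alpha t_0<s\le\alpha t_1$. Every $N\in\mathcal T_{X,d}$ has $sN_{x,y}/N_{z,y}\le t_1$, so

$$U_\ell(\pi,N)=A+Bs-\kappa\sum_y(sN_{x,y}-t_0N_{z,y})_+.$$

Hence, for each such $s$, the choice $N=M$ maximises

$$\sum_y\frac{(sN_{x,y}-t_0N_{z,y})_+}{s-\alpha t_0}.$$

The term for $y$ lies in $[0,N_{x,y}]$. It equals $N_{x,y}$ if $N_{z,y}=\alpha N_{x,y}$, and otherwise it vanishes once $s$ is close enough to $\alpha t_0$. By dominated convergence, the sum tends to $\tau_{xz}(N)$ as $s\downarrow\alpha t_0$. Thus $\tau_{xz}(M)\ge\tau_{xz}(N)$. ∎

**Lemma A2.** *If $M$ is tightest, then $d$ is a tree metric and each column of $M$ is a multiple of some $g_y$.*

*Proof.* We use induction on $|X|$, starting from the trivial case of one point. Let $u,u'$ be a closest pair of distinct secrets. Put $\alpha=\alpha_{uu'}$ and $\beta=1/(1+\alpha)>1/2$.

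*Step 1: $\tau_{xz}(M)\ge\beta$ for all $x\ne z$.* Let $v=\beta g_x\in\mathcal C$. For distinct secrets $a,b$ we have $v_a\le\beta\le1/(1+\alpha_{ab})$, and therefore

$$1-v_a\ \ge\ \alpha_{ab}(1-\alpha_{ab}v_a)\ \ge\ \alpha_{ab}(1-v_b).$$

So $\mathbf 1-v\in\mathcal C$. The mechanism with columns $v$ and $\mathbf 1-v$ has $\tau_{xz}\ge\beta$, and so does $M$.

*Step 2: $E(u,u')$ and $E(u',u)$ partition the outputs, and $\tau_{uu'}(M)=\tau_{u'u}(M)=\beta$.* The two sets are disjoint because $\alpha<1$. By Step 1, their probabilities in row $u$ are at least $\beta$ and $\alpha\beta$. These add up to 1, and all entries of $M$ are positive.

*Step 3: $X$ is the disjoint union of*

$$A=\{x:d(x,u')=d(x,u)+d(u,u')\},\qquad B=\{x:d(x,u)=d(x,u')+d(u,u')\}.$$

These sets are disjoint, with $u\in A$ and $u'\in B$. For any other $x$, both $E(x,u)$ and $E(x,u')$ have probability greater than $1/2$ in row $x$, so they share an output $y$. If $y\in E(u,u')$, then $\alpha_{xu'}=\alpha\,\alpha_{xu}$ and $x\in A$. Otherwise $y\in E(u',u)$, and likewise $x\in B$.

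*Step 4: $E(u,z)=E(u,u')$ for $z\in B$, and $E(u',x)=E(u',u)$ for $x\in A$.* By (2), $E(u,z)\subseteq E(u,u')$. In row $u$ the smaller set has probability at least $\beta$ and the larger has probability exactly $\beta$, so they coincide. The second claim is symmetric.

*Step 5: $d(x,z)=d(x,u)+d(u,u')+d(u',z)$ for $x\in A$ and $z\in B$.* By Step 1 there is an output $y\in E(x,u')$. By (2) and Step 4, it lies in $E(x,u)\cap E(u,z)$. Thus

$$\alpha_{xu}\alpha_{uz}M_{x,y}=M_{z,y}\ge\alpha_{xz}M_{x,y}.$$

So $d(x,z)\ge d(x,u)+d(u,z)$. The triangle inequality and the definition of $B$ give the claim.

*Step 6: induction.* By Step 5, any mechanism in $\mathcal T_{A,d}$ extends to one in $\mathcal T_{X,d}$ by copying row $u$ to every point of $B$. Hence the restriction of $M$ to $A$ is tightest in $\mathcal T_{A,d}$. The same holds for $B$. By induction both are trees, and Step 5 shows that $d$ is the metric of the tree obtained by joining them with the edge $uu'$.

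Consider a column indexed by an output in $E(u,u')$. On $A$ it is a multiple of $g_a$ for some $a\in A$, by induction. On $B\cup\{u\}$ it is a multiple of $g_u$, by Step 4. Since $g_a=g_a(u)\,g_u$ on $B\cup\{u\}$, it is a multiple of $g_a$ on all of $X$. The columns in $E(u',u)$ are treated symmetrically. ∎

*Proof of Theorem 2.* By Lemmas A1 and A2, $d$ is a tree metric, and merging proportional columns of $M$ gives columns $c_yg_y$ with $c_y\ge0$ and $\sum_yc_yg_y=\mathbf 1$. Lemma 1 forces $c_y=\omega_y$. So the tree is admissible and $M$ is equivalent to $G$. ∎

### B. Results supporting §IV-C

Write $\mu[S,s]$ for the vector obtained from $\mu$ by multiplying its entries in $S$ by $s$.

**Lemma A3.** *Let $\ell$ be aligned, let $S,S'$ be disjoint branches, and let $s,t\ge1$. Put $\Gamma(\mu)=U(\mu[S,s])-U(\mu)$. Then $\Gamma(\mu[S',t])\ge\Gamma(\mu)$ for all $\mu\ge0$.*

*Proof.* Wherever the optimal action $a$ at $\mu$ is unique, put $D(\mu)=\langle\mu\mathbf 1_S,\ell_a\rangle$. We first show that

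$$D(\mu[S',t])\ge D(\mu)\quad\text{for almost every }\mu>0.\tag{3}$$

No three loss vectors are collinear, since the middle one could never be the unique optimum. So the set $Z$ of points with at least three optimal actions lies in a finite union of subspaces of codimension two. It follows that $\{\zeta[S',1/\theta]:\zeta\in Z,\ 1\le\theta\le t\}$ has measure zero. Thus, for almost every $\mu>0$, the segment $\{\mu[S',\theta]:1\le\theta\le t\}$ avoids $Z$, and no two actions have equal expected loss at either endpoint.

Along such a segment, the expected loss of action $w$ is affine in $\theta$, with slope $\langle\mu\mathbf 1_{S'},\ell_w\rangle$. The optimal action changes finitely often. When it changes from $a$ to $b$, exactly these two are optimal and $b$ has the smaller slope, so $\langle\mu\mathbf 1_{S'},\ell_a-\ell_b\rangle>0$. Alignment gives $\langle\mu\mathbf 1_S,\ell_a-\ell_b\rangle\le0$. The entries in $S$ are constant along the segment, so $D$ never decreases. This proves (3).

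For almost every $\mu>0$ we have

$$\Gamma(\mu)=\int_1^sD(\mu[S,\sigma])\,\frac{d\sigma}{\sigma}.$$

The two scalings commute and preserve null sets. Hence (3) and Fubini's theorem give the lemma for almost every $\mu>0$. Continuity extends it to all $\mu\ge0$. ∎

*Proof of Theorem 3.* Put $f_y=U(\pi g_y)$. By Lemma 1 there is a linear functional $\Lambda$ with $\Lambda(g_y)=f_y$ for all $y$. It suffices to prove

$$U(\pi v)\ge\Lambda(v)\quad\text{for every nonzero }v\in\mathcal C.\tag{4}$$

Indeed, summing (4) over the columns of $M$ gives $U_\ell(\pi,M)\ge\Lambda(\mathbf 1)=\sum_y\omega_yf_y$.

Root the tree at $r$, and list the edges so that each comes after all the edges above it. Let $v^k$ be $v_rg_r$ plus the first $k$ edge terms of (1). Then $v^k$ agrees with $v$ at $r$ and at the endpoints of the first $k$ edges. Along each later edge $(p,c)$ it satisfies $v^k_c=\alpha_{pc}v^k_p$. In particular, $v^k$ satisfies the privacy constraints on every edge.

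We have $U(\pi v^0)=v_rf_r=\Lambda(v^0)$. We show that each step changes $U(\pi v^k)$ by at least as much as it changes $\Lambda(v^k)$.

Let $(p,c)$ be the $k$-th edge and $S$ the branch below it. Put $\alpha=\alpha_{pc}$ and $u=v^{k-1}$. Then

$$v^k=u[S,\theta],\qquad\text{where }\ \theta=\frac{v_c}{\alpha v_p}\in[1,\alpha^{-2}].$$

Define $\Gamma$ as in Lemma A3, with this $S$ and with $s=\alpha^{-2}$.

Now direct every edge away from $p$. We obtain $u$ from $v_pg_p$ by multiplying, for each directed edge $(a,b)$, the branch beyond it by $u_b/(\alpha_{ab}u_a)\ge1$. This factor is 1 for $(p,c)$ and for the edges inside $S$. For every other edge, the branch beyond it is disjoint from $S$. Repeated use of Lemma A3 therefore gives

$$\Gamma(\pi u)\ \ge\ \Gamma(v_p\,\pi g_p)\ =\ v_p\,(f_c/\alpha-f_p),$$

where the equality uses $g_p[S,\alpha^{-2}]=g_c/\alpha$. By concavity of $U$,

$$U(\pi v^k)-U(\pi v^{k-1})\ \ge\ \frac{\theta-1}{\alpha^{-2}-1}\,\Gamma(\pi u)\ \ge\ \frac{(v_c-\alpha v_p)(f_c-\alpha f_p)}{1-\alpha^2}.$$

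The right side is $\Lambda(v^k)-\Lambda(v^{k-1})$. Summing over $k$ proves (4). ∎

### C. Results supporting §IV-D

Both classifications use a consumer who gains nothing from $G$ but gains from another mechanism.

**Lemma A4.** *Let $d$ be an admissible tree metric. Suppose that, for some prior $\pi$, one action $a$ is optimal at $\pi g_y$ for every $y$. Suppose also that $\langle\pi v,\ell_a-\ell_b\rangle>0$ for some $v\in\mathcal C$ and some action $b$. Then $G$ is not universally $\ell$-optimal.*

*Proof.* We have $U_\ell(\pi,G)=\langle\pi,\ell_a\rangle$. Since $\mathbf 1$ is interior to $\mathcal C$, the columns $\theta v$ and $\mathbf 1-\theta v$ form a mechanism for small $\theta>0$. Taking action $b$ on its first output and $a$ on its second gives the smaller loss $\langle\pi,\ell_a\rangle-\theta\langle\pi v,\ell_a-\ell_b\rangle$. ∎

In the next lemma and in the proof of Theorem 4, $\ell$ is monotone and separating, and we normalise $m(0)=0$. Call a pair of distinct secrets $p,q$ *exposed* if $\max\{\ell(a,p),\ell(a,q)\}\ge\ell(p,q)$ for all $a\in X$.

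**Lemma A5.** *Let $d$ be an admissible tree metric, let $G$ be universally $\ell$-optimal, and let $p,q$ be exposed. Then there is no fork $p,x,x'$ with $\ell(q,x)<\ell(p,x)$ and $\ell(q,x')<\ell(p,x')$.*

*Proof.* Suppose there is one, and put $\delta=\ell_p-\ell_q$. Then $\delta_p<0$, while $\delta_q,\delta_x,\delta_{x'}>0$. For $\eta>0$ define

$$\nu=\mathbf 1_q+\eta(\mathbf 1_x+\mathbf 1_{x'}),\qquad s=\max_y\frac{\langle\nu g_y,\delta\rangle}{g_y(p)\,|\delta_p|},\qquad\pi=\nu+s\mathbf 1_p.$$

By the choice of $s$, action $p$ is at least as good as $q$ at every $\pi g_y$.

As $\eta\to0$, each $\pi g_y$ tends to a vector with support exactly $\{p,q\}$. At such a vector, every action $a\notin\{p,q\}$ is strictly worse than $p$ or $q$. Indeed, if $\ell(a,p)\ge\ell(q,p)$, then $a$ is worse than $q$ because $\ell(a,q)>0$. The other case is symmetric. So, for small $\eta$, action $p$ is optimal at every $\pi g_y$.

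Let $v=e^{d(p,\cdot)}\in\mathcal C$. We have $g_y(z)/g_y(p)\le v_z$, with equality only if $z\in[p,y]$. No path $[p,y]$ contains both $x$ and $x'$. Hence $\langle\nu v,\delta\rangle>s|\delta_p|$, that is, $\langle\pi v,\delta\rangle>0$. This contradicts Lemma A4. ∎

*Proof of Theorem 4.* We use the following observation in both directions.

(F) The path between two members of a fork contains an edge of length at least $\rho$.

This holds because the path uses two edges at a vertex of degree at least three.

*Sufficiency.* By Theorem 3 it is enough to show that $\ell$ is aligned. Suppose that $\mu,a,b,S,S'$ violate Definition 5, and put $\delta=\ell_a-\ell_b$. There are $x\in S$ and $x'\in S'$ with $\delta_x,\delta_{x'}>0$. Since $\langle\mu,\delta\rangle=0$, there is also $z\notin S\cup S'$ with $\delta_z<0$.

The complements of $S$ and $S'$ are subtrees, so $x\notin[z,x']$ and $x'\notin[z,x]$. The points strictly closer to $b$ than to $a$ form a branch that contains $x$ and $x'$ but not $z$, so $z\notin[x,x']$. Thus $x,x',z$ is a fork, which is impossible in case 1.

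In case 2, $m(\rho)$ is the largest value of the loss, so $\delta_x,\delta_{x'}>0$ force $d(b,x)<\rho$ and $d(b,x')<\rho$. Every edge of $[x,x']$ lies on $[x,b]$ or $[b,x']$, and so is shorter than $\rho$. This contradicts (F).

*Necessity.* By Theorem 2, $d$ is an admissible tree metric and $G$ is universally $\ell$-optimal. Assume that the tree is not a path, and put $\lambda=m(\rho)$. We must show that $\ell\le\lambda$ everywhere. Lemma A5 has two consequences.

(i) If $p\sim q$ and $p,x,x'$ is a fork, then $\ell(q,x)\ge\ell(p,x)$ or $\ell(q,x')\ge\ell(p,x')$.

Indeed, the path from any $a$ to one of $p,q$ contains the edge $pq$, so the pair is exposed.

(ii) If $p,q,z$ is a fork and $\ell(p,q)\le\lambda$, then $\ell(p,z)=\ell(q,z)$.

Here (F) gives an edge of $[p,q]$ of length at least $\rho$. It separates any $a$ from $p$ or from $q$, so the pair is exposed. Lemma A5 with $x=q$ and $x'=z$ excludes $\ell(q,z)<\ell(p,z)$. Exchanging $p$ and $q$ excludes the reverse inequality.

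Let $c$ be a vertex at which $\rho$ is attained. Let $u_1,u_2,u_3$ be its three nearest neighbours in the tree, at distances $d_1\le d_2=\rho\le d_3$. We claim that $\ell\le\lambda$ on all pairs from $Y_0=\{c,u_1,u_2,u_3\}$.

If not, then $m(d_2+d_3)>m(d_2)$. Applying (i) to the edge $u_3c$ and the fork $u_3,u_1,u_2$ gives $m(d_1+d_3)=m(d_1)$. Since $d_1\le d_2\le d_1+d_2\le d_1+d_3$, it follows that

$$\ell(u_1,u_2)=\ell(u_1,u_3)=\lambda<\ell(u_2,u_3).$$

This contradicts (ii) and proves the claim.

Let $Y\supseteq Y_0$ be a maximal subtree on whose pairs $\ell\le\lambda$, and suppose that $Y\ne X$. Choose $p\notin Y$ adjacent to some $q\in Y$. By maximality, $\ell(p,x)>\lambda$ for some $x\in Y$. By moving $x$ away from $p$, we may take it to be a leaf of $Y\cup\{p\}$.

This subtree has a vertex of degree at least three, so it has a third leaf $x'$ besides $p$ and $x$. The three leaves form a fork. As $\ell(x,x')\le\lambda$, (ii) gives $\ell(p,x')=\ell(p,x)>\lambda$. But $\ell(q,x)\le\lambda$ and $\ell(q,x')\le\lambda$, which contradicts (i). Hence $Y=X$, and $m(\operatorname{diam}X)=m(\rho)$. ∎

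*Proof of Theorem 6.* Lines are admissible at every scale, so (3) implies (1) by Theorem 3. Clearly (1) implies (2).

Assume (2). By Theorem 2, $d$ is a tree metric. Moreover, along a sequence $\varepsilon\to0$, the metric $\varepsilon d$ is admissible and its tree Geometric mechanism is universally $\ell$-optimal. As $\varepsilon\to0$ we have $\omega_y\to1-\deg(y)/2$. So no degree exceeds two, and $d$ is a line metric.

Number the secrets $1,\dots,n$ along the line, and put $d_i=d(i,i+1)$. Suppose that $\mu,a,b$ violate alignment. Put

$$\delta=\ell_a-\ell_b,\qquad\gamma=\mu\delta,\qquad P_i=\gamma_1+\dots+\gamma_i.$$

Then $P_n=0$. Two disjoint branches of a line are a prefix and a suffix, so $P_j>0>P_k$ for some $j<k<n$.

For any $\varphi$ that is 1-Lipschitz with respect to $d$, summation by parts gives

$$\langle\gamma,\varphi\rangle=-\sum_{i<n}P_i(\varphi_{i+1}-\varphi_i)\ \le\ K:=\sum_{i<n}d_i|P_i|.$$

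Equality holds for a function $\varphi^*$ with increments $-d_i\operatorname{sgn}P_i$. Equality requires $\varphi$ to decrease at step $j$ and increase at the later step $k$, which no function $-d(y,\cdot)$ does. We can therefore choose $\kappa\in(0,K)$ with $\langle\gamma,-d(y,\cdot)\rangle<\kappa$ for every $y$.

Pick $z$ with $\delta_z<0$, and let $\pi=\mu+(\varepsilon\kappa/|\delta_z|)\mathbf 1_z$. For each fixed $\varphi$,

$$\langle\pi e^{\varepsilon\varphi},\delta\rangle=\varepsilon\bigl(\langle\gamma,\varphi\rangle-\kappa\bigr)+O(\varepsilon^2).$$

For small $\varepsilon$, this is negative for every $\varphi=-d(y,\cdot)$ and positive for $\varphi=\varphi^*$. Also $\pi e^{-\varepsilon d(y,\cdot)}\to\mu$, where only $a$ and $b$ are optimal. Hence, for all small $\varepsilon$, action $a$ is optimal at every $\pi e^{-\varepsilon d(y,\cdot)}$.

Lemma A4, applied to the metric $\varepsilon d$ with $v=e^{\varepsilon\varphi^*}$, now shows that $G$ is not universally $\ell$-optimal for any small $\varepsilon$. This contradiction shows that $\ell$ is aligned, which proves (3). ∎
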